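# A fourth-root law for Bayesian adversarial multi-node bandits with many types of attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian adversarial multi-node bandit, an operator probes one of $N$ grid nodes per round. Attacks follow unknown distributions, and an adversary sets their costs subject to a variation budget $V$. This paper lets a probe return an arbitrary attack record and lets the cost be an arbitrary bounded function of that record. The adversary knows the distributions and sees all the data. Existing guarantees grow as the square root of the statistical complexity $D$ of the attack model. We prove that the correct dependence is the fourth root. An algorithm that runs Hedge over repairs of the Bayesian posterior has regret $\tilde O(V+D^{1/4}\sqrt{NT})$ over $T$ rounds. For records with $d$ possible values, the minimax regret is, up to logarithms,

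$$V+\sqrt{\kappa NT},\qquad \kappa=\min\{d,\ \sqrt{Nd},\ \sqrt T,\ T/N,\ 1+V\}.$$

When costs are announced in advance, standard upper confidence bound and Thompson sampling rules lose a factor of order $d^{1/4}$, up to logarithms. The minimax exponent of $T$ is also determined for Hölder attack densities.

## 1 Introduction

A grid operator with one defense team must decide each day which node to protect. The value of protecting a node depends on the attacks that arrive there, which are seen only by probing it. It also depends on the damage those attacks would cause, which changes with the state of the grid and can be computed for every node. Building on Smith and Paté-Cornell (2018), Xu, Liu, Mo and Dong (2021) modelled this as a multi-node bandit (MNB). Their reward is a random attack count multiplied by an adversarial cost. Their criterion, the Bayesian sup regret, allows the costs to be chosen with knowledge of the true attack rates.

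Xu et al. close with two proposals. One is to model many types of attack through their effects on the power flow. The other is to carry their design, a posterior for the stochastic part combined with Hedge for the adversarial part, to other models. Both lead to one question: how much does a rich unknown attack model cost when the adversary knows it? We answer this for arbitrary attack records and damage functions. We also let the adversary react to the operator's data. If the cost sequence is fixed beforehand, the richness of the model costs nothing (Remark 2).

Existing methods pay the square root of the complexity of the model. For a finite model class $\mathcal P$, contextual bandit algorithms give $O(\sqrt{NT\ln|\mathcal P|})$ (Auer et al., 2002; Foster and Rakhlin, 2020). The general theory of fixed dynamics with adversarial rewards has the same dependence on $\ln|\mathcal P|$ (Liu, Wei and Zimmert, 2025). For records with $d$ values, confidence sets give $\tilde O(\sqrt{dNT})$, as in the work of Wu, Braverman and Yang (2021) on adversarial preferences. The problem can also be written as a linear contextual bandit of dimension $Nd$ with adaptive action sets, for which Jin (2026) gives nearly minimax bounds. No bound valid for all such linear bandits is below order $\sqrt{dNT}$ for large $T$ (Chu et al., 2011).

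The square root looks unavoidable. After $n$ records, an informed adversary can find a cost function whose empirical mean is wrong by about $\sqrt{d/n}$. It cannot do so repeatedly without teaching the operator something, however, since each such function points along the error of the estimate. This is the dilemma of the informed player in repeated games (Aumann and Maschler, 1995). We find its exact strength in the MNB, up to logarithms.

The contributions are the following.

1. For any prior with cumulative prediction loss $D$, we give an algorithm with sup regret $2V+\tilde O(D^{1/4}\sqrt{NT})$ (Theorem 1). For a finite class this replaces $(\ln|\mathcal P|)^{1/2}$ by $(\ln|\mathcal P|)^{1/4}$.
2. We prove a matching lower bound (Theorem 2) and obtain the minimax regret for all $N,d,T,V$ up to logarithms (Theorem 3).
3. We show that rules which ignore past costs cannot achieve the fourth root when costs are announced (Proposition 2). For smooth attack densities, the new law improves the exponent of $T$ (Corollary 1).

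Several ingredients are borrowed. Experts that encode corrections go back to Ben-David, Pál and Shalev-Shwartz (2009). The closest algorithm is that of Jin (2026), who runs EXP4-IX (Neu, 2015) over repair sequences and shifts the losses so that uncertainty is charged to the action played. Our outer layer has that form. The entropy count of repairs is that of Hardt and Rothblum (2010), and the averaging of predictive distributions follows Yang and Barron (1999). Gribelyuk et al. (2026) also correct estimates by reweighting, but need the sample to be hidden from the adversary. The new step in the upper bound is to start the repairs at the Bayesian predictor, so that one prediction-loss budget pays for the repairs at all nodes and times.

Section 2 states the model. Section 3 gives the algorithm and its analysis, and Section 4 proves optimality. Section 5 treats two classes of attack models, and Section 6 concludes. Auxiliary proofs are in the appendices.

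## 2 Problem formulation

There are $N\ge2$ nodes and $T\ge N$ rounds. A probe returns an *attack record* in a standard Borel space $\mathcal X$. A *model* is a tuple $P=(P_1,\dots,P_N)$ of distributions on $\mathcal X$. We write $Qf=\int f\,dQ$ and $\|f\|=\sup_x|f(x)|$. Unless stated otherwise, $C$ denotes an absolute constant.

> **Problem protocol.** For $t=1,\dots,T$:
>
> 1. The adversary, knowing $P$ and all earlier probes and records, chooses measurable costs $c_{i,t}:\mathcal X\to[0,1]$ for all nodes $i$. It may randomize.
> 2. The operator probes a node $i_t$ and observes a fresh record $X_t\sim P_{i_t}$.
> 3. The operator gains the averted cost $c_{i_t,t}(X_t)$, and all the functions $c_{i,t}$ are revealed.

**Assumption 1.** For a given $V\in[0,T]$, on every path,
$$\sum_{t=2}^T\max_i\|c_{i,t}-c_{i,t-1}\|\le V .$$

The setting of Xu et al. is the case where $\mathcal X=\{0,\dots,m\}$, each $P_i$ is truncated Poisson, and the costs are linear and fixed beforehand.

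The regret of a policy $\pi$ against an adversary is
$$\mathbf E\sum_{t=1}^T\Big(\max_iP_ic_{i,t}-P_{i_t}c_{i_t,t}\Big).\tag{1}$$
Its supremum over adversaries satisfying Assumption 1 is the *sup regret* $R^\pi(P,V)$. For a prior $\mathcal F$, the *Bayesian sup regret* is $\mathbf E_{P\sim\mathcal F}R^\pi(P,V)$. For a class $\mathcal P$, the *minimax regret* is
$$\mathcal R^*(\mathcal P,V)=\inf_\pi\sup_{P\in\mathcal P}R^\pi(P,V).$$

We also use the *announced game*. There the costs, written $g_{i,t}$, are shown before the probe, and no variation constraint is imposed. We write $\mu_{i,t}=P_ig_{i,t}$.

**Lemma 1.** Run a policy for the announced game on $g_{i,1}=0$ and $g_{i,t}=c_{i,t-1}$. Its regret (1) exceeds its regret in the announced game by at most $2V+1$.

*Proof.* The first round contributes at most 1. For $t\ge2$, replacing $c_t$ by $c_{t-1}$ changes each of the two terms in (1) by at most $\max_i\|c_{i,t}-c_{i,t-1}\|$. ∎

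Fix a prior $\mathcal F$ on models that have densities with respect to a common measure. Let $\hat P_{i,t}$ be the posterior predictive distribution of node $i$, computed from the likelihood of $X_1,\dots,X_{t-1}$ alone. Put
$$Z=\sum_{t=1}^T\mathrm{KL}\big(P_{i_t}\,\|\,\hat P_{i_t,t}\big).$$
The *redundancy* $D(P)$ is the supremum of $\mathbf EZ$ over all non-anticipating probing rules, including rules that depend on $P$. The following standard estimates are proved in Appendix A.

**Lemma 2.** (i) For every $\delta\ge0$,
$$D(P)\le T\delta-\ln\mathcal F\{P':\max_i\mathrm{KL}(P_i\|P_i')\le\delta\}.$$
In particular, the uniform prior on a finite class $\mathcal P$ has $D(P)\le\ln|\mathcal P|$ for all $P\in\mathcal P$.

(ii) If $|\mathcal X|=d$ and the $P_i$ have independent flat Dirichlet priors, then for every $P$,
$$D(P)\le\min\{Nd\ln(T+1),\ T\ln d\}.$$

## 3 Posterior-Repair algorithm

The algorithm is stated for the announced game and has two layers. The inner layer forms Bayesian estimates and gives them tolerances much narrower than valid confidence intervals. The adversary can therefore push an estimate outside its tolerance, and the estimate then needs a repair. The outer layer runs Hedge over all guesses of when and where repairs are needed.

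A repair is an exponential tilt, and its effect is measured by relative entropy.

**Lemma 3.** Let $g:\mathcal X\to[0,1]$, $\lambda\in\mathbb R$, and $Q'(dx)\propto e^{\lambda g(x)}Q(dx)$. Then
$$\mathrm{KL}(P_i\|Q')\le\mathrm{KL}(P_i\|Q)-\lambda(P_ig-Qg)+\lambda^2/8 .$$

*Proof.* We have $\mathrm{KL}(P_i\|Q')=\mathrm{KL}(P_i\|Q)-\lambda P_ig+\ln Qe^{\lambda g}$. Hoeffding's lemma gives $\ln Qe^{\lambda g}\le\lambda Qg+\lambda^2/8$. ∎

*Stages and anchors.* Let $n_{i,t}$ be the number of probes of node $i$ before time $t$. The node is in *stage* $r\ge0$ at time $t$ if $2^r\le n_{i,t}<2^{r+1}$. Let $t_{i,l}$ be the time of its $l$th probe. The *anchor* $A_{i,r}$ is the average of $\hat P_{i,t_{i,l}}$ over the integers $l$ with $2^{r-1}<l\le2^r$. It is known when stage $r$ begins.

These ranges of $l$ are disjoint, and each has at least $2^{r-1}$ elements. Convexity of relative entropy therefore gives
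$$\sum_{i,r}2^r\,\mathrm{KL}(P_i\|A_{i,r})\le2Z,\tag{2}$$
where the sum is over the stages that are reached.

Given a parameter $B\ge1$, a node in stage $r$ has *tolerance*
$$\epsilon_{i,t}=\min\{1,\sqrt{B/2^r}\}.$$
A node that has not been probed has $\epsilon_{i,t}=1$.

*Experts.* An expert is an integer array $e\in\mathbb Z^{N\times T}$. If node $i$ is in stage $r$ at time $t$, the expert estimates $\mu_{i,t}$ by $f^e_{i,t}=Q^e_{i,t}g_{i,t}$, where
$$Q^e_{i,t}(dx)\propto\exp\Big(4\epsilon_{i,t}\sum_se_{i,s}\,g_{i,s}(x)\Big)A_{i,r}(dx).\tag{3}$$
The sum is over the times $s\le t$ at which node $i$ was in stage $r$. For a node that has not been probed, $f^e_{i,t}=0$. The expert recommends
$$\xi^e_t=\arg\max_i\,(f^e_{i,t}+\epsilon_{i,t}),$$
with ties broken by index.

The initial weights form the probability distribution $\nu(e)\propto(NT)^{-\|e\|_1}$. Its normalizing constant is $\big(\frac{NT+1}{NT-1}\big)^{NT}\le\exp(3)$, so
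$$\ln(1/\nu(e))\le3+\|e\|_1\ln(NT).\tag{4}$$

> **Algorithm 1: Posterior-Repair.** The inputs are $\mathcal F$, $B$ and $\eta>0$. For $t=1,\dots,T$:
>
> 1. Receive $g_t$ and form the recommendations $\xi^e_t$.
> 2. Set $w_t(e)\propto\nu(e)\exp\big(-\eta\sum_{s<t}\hat\ell_s(\xi^e_s)\big)$ and $p_t(i)=w_t\{e:\xi^e_t=i\}$.
> 3. Probe $i_t\sim p_t$ and observe $X_t$.
> 4. Set $Y_t=1-\frac13\big(g_{i_t,t}(X_t)+2\epsilon_{i_t,t}\big)$ and $\hat\ell_t(i)=Y_t\mathbf 1\{i_t=i\}/(p_t(i)+\eta)$.
> 5. Update the posterior, the stages and the anchors.

Note that $Y_t\in[0,1]$. Its conditional mean when node $i$ is probed is
$$\ell_t(i)=1-\tfrac13(\mu_{i,t}+2\epsilon_{i,t}).$$
The next lemma is a form of the EXP4-IX bound of Neu (2015). It is proved in Appendix B.

**Lemma 4.** For any random expert $e^*$, which may depend on the whole run,
$$\mathbf E\sum_t\big[\ell_t(i_t)-\ell_t(\xi_t^{e^*})\big]\le\frac2\eta\,\mathbf E\ln\frac1{\nu(e^*)}+\frac32\eta NT .$$

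**Theorem 1.** Let $D\ge0$, $B=1+\sqrt{D\ln(NT)}$ and $\eta=2\sqrt{B/(NT)}$. If $D(P)\le D$, Algorithm 1 has regret at most $24\sqrt{BNT}$ against every adversary in the announced game. Used as in Lemma 1, it satisfies
$$R^\pi(P,V)\le2V+1+24\sqrt{NT\big(1+\sqrt{D\ln(NT)}\big)}\tag{5}$$
for all $V$ simultaneously. If only $\mathbf E_{P\sim\mathcal F}D(P)\le D$ is assumed, the right side of (5) bounds the Bayesian sup regret.

*Proof.* We construct an expert whose estimates always lie within tolerance, show that it makes few repairs, and compare the algorithm with it. We may assume $D(P)<\infty$, so that $Z$ is finite almost surely.

*a) An accurate expert.* Consider node $i$ in stage $r$, with tolerance $\epsilon$. Start the stage with $Q=A_{i,r}$. At each time $t$ of the stage, as long as $|Qg_{i,t}-\mu_{i,t}|>\epsilon$, tilt $Q$ along $g_{i,t}$ with
$$\lambda=4\epsilon\,\mathrm{sign}(\mu_{i,t}-Qg_{i,t}).$$
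By Lemma 3, each repair lowers $\mathrm{KL}(P_i\|Q)$ by at least $4\epsilon^2-2\epsilon^2=2\epsilon^2$, so the process stops.

Let $e^*_{i,t}$ be the number of positive repairs at time $t$ minus the number of negative ones. Put $e^*_{i,t}=0$ for nodes not yet probed. The repaired distribution is exactly (3) for $e=e^*$. Hence
$$|f^{e^*}_{i,t}-\mu_{i,t}|\le\epsilon_{i,t}\quad\text{for all }i,t.\tag{6}$$

*b) Number of repairs.* A repair requires $\epsilon<1$, and then $\epsilon^2=B/2^r$. The stage therefore contains at most $2^r\mathrm{KL}(P_i\|A_{i,r})/(2B)$ repairs. By (2), $\|e^*\|_1\le Z/B$. By (4),
$$\mathbf E\ln(1/\nu(e^*))\le3+D(P)\ln(NT)/B.\tag{7}$$

*c) Comparison with the best node.* Write $\xi=\xi_t^{e^*}$. By (6) and the definition of $\xi$,
$$\mu_{\xi,t}+2\epsilon_{\xi,t}\ge f^{e^*}_{\xi,t}+\epsilon_{\xi,t}\ge\max_i\mu_{i,t}.$$
Consequently,
$$\max_i\mu_{i,t}-\mu_{i_t,t}\le3\big[\ell_t(i_t)-\ell_t(\xi)\big]+2\epsilon_{i_t,t}.\tag{8}$$
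At the $l$th probe of a node, its tolerance is at most $\sqrt{2B/l}$. Summing over $l$ and applying the Cauchy–Schwarz inequality over the nodes gives $\sum_t\epsilon_{i_t,t}\le2\sqrt{2BNT}$.

*d) Upper bound of the regret.* By (7), (8) and Lemma 4, the regret in the announced game is at most
$$\frac6\eta\Big(3+\frac{D(P)\ln(NT)}B\Big)+\frac92\eta NT+4\sqrt{2BNT}.\tag{9}$$
If $D(P)\le D$, the bracket is at most $B+2\le3B$. Then (9) is at most $(9+9+4\sqrt2)\sqrt{BNT}\le24\sqrt{BNT}$, and Lemma 1 gives (5).

The bound (9) holds for every adversary and is affine in $D(P)$. Taking the supremum over adversaries first and then averaging over $P$ gives the last claim. ∎

**Remark 1.** Taking $B$ of order $D$ leaves almost nothing to repair and recovers the square-root bound. With a smaller $B$, the tolerances cost $\sqrt{BNT}$ and guessing the $D/B$ repairs costs about $\sqrt{(D/B)NT}$. These balance at $B\approx\sqrt D$. The argument uses the fact that the law of a record does not depend on the cost. General contextual bandits lack this property.

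Algorithm 1 is not computationally efficient. The following variant is efficient on finite record spaces. It keeps the fourth root of $D$ and loses a factor of about $N^{1/4}$ when $D\ge N$. It combines the anchors with exponentiated gradient (Kivinen and Warmuth, 1997) and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

> **Algorithm 2.** The inputs are $\mathcal F$ and $b,\gamma>0$. For $t=1,\dots,T$:
>
> 1. If node $i$ has just entered stage $r$, set $Q_i=A_{i,r}$.
> 2. Set $f_{i,t}=Q_ig_{i,t}$, or $f_{i,t}=0$ if node $i$ has not been probed. Let $j$ maximize $f_{j,t}$.
> 3. Probe each $i\ne j$ with probability $1/(N+\gamma(f_{j,t}-f_{i,t}))$, and probe $j$ otherwise.
> 4. If the probed node $i$ is in stage $r$, tilt $Q_i$ along $g_{i,t}$ with $\lambda=b2^{-r}(g_{i,t}(X_t)-f_{i,t})$.

**Proposition 1.** Let $D>0$, $K=\lceil\log_2T\rceil$ and $\mathcal E=N+\sqrt{NKD}$. Take $b=4\sqrt{D/(NK)}$ and $\gamma=\sqrt{NT/\mathcal E}$. If $D(P)\le D$, Algorithm 2 has regret at most $4\sqrt{NT\mathcal E}$ in the announced game. With the prior of Lemma 2(ii), it uses $O(Nd)$ operations per round.

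The proof is in Appendix C.

## 4 Optimality of the fourth root

### 4.1 A lower bound by posterior decoys

The adversary spends its knowledge slowly. In each phase, it gives one node a cost that is weakly correlated with the true model. It gives the other nodes costs built in the same way from a posterior sample, so that the costs alone do not identify the special node.

Let $\mathcal X=\{1,\dots,k\}\times\{\pm1\}$ and $0<\rho\le1/2$. Fix known numbers $u_{ij}$ with $|u_{ij}|\le1/2-\rho$. For $\sigma\in\{\pm1\}^{N\times k}$ define
$$P_i^\sigma(j,z)=\frac{1+z(u_{ij}+\rho\sigma_{ij})}{2k}.\tag{10}$$

**Theorem 2.** Suppose that $\rho^2\le Nk/(60T)$ and that the integer $M$ satisfies
$$8000\ln N\le M\le\min\{k,\ \sqrt{Nk}/2,\ T\}.$$
There is an adversary that changes the costs at most $M-1$ times and against which every policy has regret at least
$$\frac{T\rho}{64}\sqrt{M/k},$$
averaged over uniform $\sigma$. This holds even if the costs are announced.

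*Proof.* Put $\alpha=\sqrt{M/(10k)}$. Divide the horizon into $M$ phases, each of length at most $2T/M$. For two laws on $\{\pm1\}$ with means $x$ and $y$, we use
$$\tfrac12(x-y)^2\le\mathrm{KL}\le\frac{(x-y)^2}{1-y^2}.\tag{11}$$

*a) The adversary.* Each phase has a special node $J$ and a sign array $q$. We show the operator $q$ at the start of the phase and $J$ at its end, which can only help it.

Let $\mathcal H$ be the history at the start of a phase. It consists of all earlier probes, records, arrays and special nodes. Put $\bar\sigma_{ij}=\mathbf E[\sigma_{ij}\mid\mathcal H]$.

The adversary draws $J$ uniformly. It then draws independent signs $q_{ij}$, with mean $\alpha\sigma_{ij}$ if $i=J$ and mean $\alpha\bar\sigma_{ij}$ otherwise. Throughout the phase it uses the costs
$$c_i(j,z)=\frac12+\frac14(zq_{ij}-b_i),\qquad b_i=\frac1k\sum_jq_{ij}(u_{ij}+\rho\bar\sigma_{ij}).\tag{12}$$
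These lie in $[0,1]$ and are determined by $(\mathcal H,q)$. Their means are
$$P^\sigma_ic_i=\frac12+\frac\rho4G_i,\qquad G_i=\frac1k\sum_jq_{ij}(\sigma_{ij}-\bar\sigma_{ij}).\tag{13}$$

As a function of $\sigma$, the likelihood of $\mathcal H$ is proportional to a product of factors of the forms $1+z(u_{ij}+\rho\sigma_{ij})$ and $1+\alpha q_{Jj}\sigma_{Jj}$. Each factor involves a single coordinate. Hence the coordinates of $\sigma$ are independent given $\mathcal H$, and the formula for $\bar\sigma$ does not involve the policy. We may therefore assume that the policy is deterministic.

*b) The adversary keeps most of its secret.* Apply the chain rule to the mutual information $I(\sigma;\mathcal H)$, listing $J$ and $q$ first in each phase. The probes, the indices $J$ and the rows $q_i$ with $i\ne J$ contribute nothing.

A row $q_J$ contributes at most $k\alpha^2$, by comparison with uniform signs and (11). A record contributes at most $\frac43\rho^2$, by comparison with (10) at $\sigma=0$. Thus
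$$I(\sigma;\mathcal H)\le Mk\alpha^2+\tfrac43T\rho^2\le\frac{Nk}{40}+\frac{Nk}{45}\le\frac{Nk}{20}.$$
The prior and the posterior are both products, so (11) gives $I(\sigma;\mathcal H)\ge\frac12\sum_{i,j}\mathbf E\bar\sigma_{ij}^2$. The average of $\mathbf E\bar\sigma_{ij}^2$ over $i,j$ is therefore at most $1/10$.

Moreover,
$$\mathbf E[G_i\mid\mathcal H,J]=\mathbf 1\{i=J\}\,\frac\alpha k\sum_j(1-\bar\sigma_{ij}^2).\tag{14}$$
Since $J$ is uniform and independent of $\mathcal H$, it follows that
$$\mathbf EG_J\ge0.9\,\alpha.\tag{15}$$

*c) The special node is not found in time.* Condition on $\mathcal H$. Let $\mathbb P_i$ be the law of $q$ and of the observations in the phase when $J=i$. Let $\mathbb P_0$ be their law when no node is special, so that every $q_{ij}$ is drawn with mean $\alpha\bar\sigma_{ij}$. Because the posterior is a product, $q$ has the same marginal law under $\mathbb P_0$ and under each $\mathbb P_i$.

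Fix $q$ and any initial segment of the observations. The posterior of $\sigma$ under $\mathbb P_0$ is a product. The posterior under $\mathbb P_i$ is that product reweighted by $\prod_j(1+\alpha q_{ij}\sigma_{ij})$. Reweighting a sign with mean $x$ by the factor $1+a\sigma_{ij}$, where $|a|=\alpha$, changes its mean by
$$\Big|\frac{x+a}{1+ax}-x\Big|=\frac{\alpha(1-x^2)}{1+ax}\le2\alpha .$$

The two predictive laws of the next record therefore coincide unless node $i$ is probed. If it is probed, the conditional means of $z$ given $j$ lie in $[-\frac12,\frac12]$ and differ by at most $2\alpha\rho$. By (11), the divergence is then at most $6\alpha^2\rho^2$. One node is probed per round, so the chain rule gives
$$\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6\alpha^2\rho^2\cdot\frac{2T}M\le\frac N{50}.$$
By the inequalities of Pinsker and Jensen, each time $t$ in the phase satisfies
$$\Pr(i_t=J\mid\mathcal H)=\frac1N\sum_i\mathbb P_i(i_t=i)\le\frac1N+\frac1{10}\le0.6.\tag{16}$$

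*d) Lower bound of the regret.* Given $(\mathcal H,J)$, each $G_i$ is an average of $k$ independent variables in $[-2,2]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbf E\max_i\big(G_i-\mathbf E[G_i\mid\mathcal H,J]\big)\le\sqrt{8\ln N/k}\le0.1\,\alpha,$$
where the last step uses $M\ge8000\ln N$. With (14) and (16), this yields $\mathbf EG_{i_t}\le0.7\alpha$.

By (13) and (15), every round has expected regret at least $\frac\rho4(0.9-0.7)\alpha=\rho\alpha/20$. Since $20\sqrt{10}<64$, the theorem follows. ∎

### 4.2 The minimax regret

Two optimistic rules cover the regimes in which $d$ or $V$ is small. They are analysed in Appendix D.

**Lemma 5.** (i) If $|\mathcal X|=d$, some policy has $R^\pi(P,V)\le2V+C\sqrt{NT(d+\ln T)}$ for all $P$.

(ii) For any $\mathcal X$, some policy has $R^\pi(P,V)\le2V+C\sqrt{(1+V)NT\ln T}$ for all $P$.

**Theorem 3.** Let $\mathcal P_d$ be the class of all models on a record space of size $d\ge2$, and put
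$$\kappa=\min\{d,\ \sqrt{Nd},\ \sqrt T,\ T/N,\ 1+V\}.$$
For all $T\ge N\ge2$ and $V\in[0,T]$,
$$\frac1C\Big(V+\sqrt{\frac{\kappa NT}{\ln N}}\Big)\le\mathcal R^*(\mathcal P_d,V)\le C\Big(V+\sqrt{\kappa NT\ln(dT)}\Big).\tag{17}$$
If $\kappa\ge C\ln N$, the factor $\ln N$ can be dropped from the lower bound.

Suppose in addition that $d$ is even and $T\ge Nd$. Then this stronger lower bound holds for the Bayesian sup regret of every policy under the fixed prior $P_i(j,z)=(1+z\theta_{ij})/d$, where the $\theta_{ij}$ are independent and uniform on $[-\frac12,\frac12]$.

*Proof.* *a) Upper bound.* If $\kappa$ equals $\sqrt{Nd}$ or $\sqrt T$, apply Theorem 1 with Lemma 2(ii). In both cases $B\le C\kappa\ln(dT)$. If $\kappa$ equals $d$ or $1+V$, apply Lemma 5. If $\kappa=T/N$, use the trivial bound $T$.

*b) The term $V$.* In each round, give a uniformly random node the constant cost $V/T$ and give the others cost 0. Assumption 1 holds, and the regret is at least $V/2$ under every model. It remains to prove the second term of the lower bound.

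*c) The term $\sqrt{\kappa NT}$.* Take
$$k=\lfloor\min\{d/2,T/N\}\rfloor,\qquad\rho=\sqrt{Nk/(60T)},\qquad u=0,\qquad M=\lfloor\kappa/4\rfloor.$$
Since $k\ge\min\{d,T/N\}/4$, we have $M\le\min\{k,\sqrt{Nk}/2,T\}$. Each change of costs uses variation at most 1, and $M-1\le V$.

If $M\ge8000\ln N$, Theorem 2 gives regret at least $\frac1{64}\sqrt{MNT/60}$, which is of order $\sqrt{\kappa NT}$. Otherwise $\kappa\le C\ln N$. In that case we use the lower bound of order $\sqrt{NT}$ for Bernoulli bandits with $T\ge N$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). A Bernoulli bandit is an instance with two record values and fixed costs.

*d) The fixed prior.* Here $k=d/2$. Decrease $\rho$ by a factor of at most 2 so that $1/(4\rho)$ is an integer, and divide $[-\frac12,\frac12]$ into cells of length $4\rho$. Let $\sigma_{ij}=1$ if $\theta_{ij}$ lies in the right half of its cell, and let $\sigma_{ij}=-1$ otherwise.

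Put $u=\theta-\rho\sigma$. Then $\sigma$ is uniform and independent of $u$, and $|u_{ij}|\le\frac12-\rho$. The adversary can compute both from $P$. Apply Theorem 2 conditionally on $u$. ∎

The regimes of (17) are listed below, with logarithms omitted.

| Value of $\kappa$ | Regret beyond $V$ | Attained by |
|---|---|---|
| $d$ | $\sqrt{dNT}$ | Lemma 5(i) |
| $\sqrt{Nd}$ | $d^{1/4}N^{3/4}T^{1/2}$ | Algorithm 1 |
| $\sqrt T$ | $N^{1/2}T^{3/4}$ | Algorithm 1 |
| $1+V$ | $\sqrt{(1+V)NT}$ | Lemma 5(ii) |
| $T/N$ | $T$ | any policy |

**Remark 2.** If the cost sequence is fixed beforehand, Hoeffding's inequality applies to each of its functions. The usual optimistic rule then has regret $O(V+\sqrt{NT\ln T})$ for any $\mathcal X$. So $\sqrt\kappa$ is the price of an adversary that reacts to the data. The square root of $d$ is the right price only when $d\le N$. This is the regime of tabular reinforcement learning, where there are at least as many state–action pairs as next states.

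### 4.3 Past costs must be used

Let $S_t$ consist of the lists of records obtained at each node before time $t$. Call a policy for the announced game *cost-forgetting* if the conditional law of $i_t$ depends only on $t$, $S_t$ and $g_t$. The greedy rule, the standard upper confidence bound rules, and Thompson sampling from the posterior given the records are all cost-forgetting, whatever their tuning or prior.

**Proposition 2.** Let $N=2$ and $24\ln T\le d\le T$. Every cost-forgetting policy has regret at least $\sqrt{dT}/80$ in the announced game, for some model in $\mathcal P_d$ and some adversary.

In the same setting, Algorithms 1 and 2 have regret $O(d^{1/4}\sqrt{T\ln T})$.

*Proof.* Let $k=\lfloor d/2\rfloor\ge d/3$ and $\rho^2=k/(8T)$. Take $P_1(j,z)=(1+z\rho\sigma_j)/(2k)$ with $\sigma$ uniform on $\{\pm1\}^k$, and fix any $P_2$.

Generate $T$ records for each node in advance. Then $S_t$ is a function of these records and of $n_{1,t}$. Whatever the adversary does,
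$$I(\sigma;S_t)\le T\rho^2+\ln T\le k/4 .$$
Put $\bar\sigma=\mathbf E[\sigma\mid S_t]$. The coordinates of $\sigma$ are independent, so $\sum_jI(\sigma_j;S_t)\le I(\sigma;S_t)$. By (11), $\mathbf E\|\bar\sigma\|_2^2\le k/2$.

Define the adversary by induction on $t$. It draws a fresh uniform sign $\zeta$. If $\zeta=1$, it sets $q=\sigma$. Otherwise it draws $q$ afresh from the law of $\sigma$ given $S_t$. In both cases $(S_t,q)$ has the same law, so $\zeta$ is independent of $(S_t,q)$. The adversary announces
$$g_{1,t}(j,z)=\frac{1+zq_j}2,\qquad g_{2,t}\equiv\mathbf E[\mu_{1,t}\mid S_t,q].$$

Given $(S_t,q)$, the probe is independent of $\sigma$. Hence $\mathbf E\mu_{i_t,t}=\mathbf E\mu_{2,t}$. The difference $\Delta=\mu_{1,t}-\mu_{2,t}$ has mean zero, so the expected regret of round $t$ is
$$\mathbf E\Delta_+=\tfrac12\mathbf E|\Delta|\ge\tfrac12\mathbf E[\zeta\Delta]=\frac\rho{4k}\mathbf E\big[\zeta\langle q,\sigma\rangle\big]=\frac\rho{8k}\big(k-\mathbf E\|\bar\sigma\|_2^2\big)\ge\frac\rho{16}.$$
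Finally, $T\rho/16\ge\sqrt{dT}/80$. ∎

## 5 Applicability in smart grids

### 5.1 Several types of attack

Suppose a node faces $a$ types of attack, such as denial of service, replay and false data injection, and each occurs at most $m$ times a day. The record is the vector of counts, so $d=(m+1)^a$. The counts may be dependent, as they are in coordinated attacks.

Let $c_{i,t}(x)$ be the normalized increase in the optimal power flow cost when node $i$ suffers the combination $x$. This function need not be additive in the counts. Theorem 3 applies as it stands. Once $d>N$, the regret beyond $V$ is $\tilde O((m+1)^{a/4}N^{3/4}\sqrt T)$, whereas confidence sets give $\tilde O((m+1)^{a/2}\sqrt{NT})$.

### 5.2 Continuous attack records

A record may also contain continuous quantities, such as the duration of an outage or the size of an injected error. Let $\mathcal P_{\beta,p}$ be the class of models on $[0,1]^p$ whose densities $\psi_i$ satisfy $\|\psi_i-1\|_{C^\beta}\le1/2$. Here $\beta>0$, and the Hölder norm includes the supremum norm.

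Put $\omega=p/(2\beta+p)$. The square-root bounds give the exponent $\frac12+\frac\omega2$ for $T$, which tends to 1 as $p$ grows. The true exponent stays below $3/4$.

**Corollary 1.** Fix $N,\beta,p$, and let $C$ depend on them. For all large $T$ and all $V\in[T^{\omega/2},T]$,
$$\frac1C\big(V+T^{\frac12+\frac\omega4}\big)\le\mathcal R^*(\mathcal P_{\beta,p},V)\le C\big(V+T^{\frac12+\frac\omega4}(\ln T)^{1/4}\big).$$

*Proof.* *a) Upper bound.* The admissible densities contain an $\varepsilon$-net in the supremum norm of logarithmic size at most $C\varepsilon^{-p/\beta}$ (Kolmogorov and Tikhomirov, 1959). They are bounded below by $1/2$, so two of them at distance $\varepsilon$ have divergence at most $2\varepsilon^2$.

Take the uniform prior on the $N$-fold product of the net, with $\varepsilon=T^{-\beta/(2\beta+p)}$. Lemma 2(i) gives $D(P)\le CT^\omega$, and Theorem 1 applies.

*b) Lower bound.* Fix a smooth $\phi\not\equiv0$ supported inside the unit cube, with $|\phi|\le1$ and $\int\phi=0$. Put $v=\int\phi^2$. Divide the cube into $k=\lceil T^{1/(2\beta+p)}\rceil^p$ equal subcubes, and let $\phi_j$ be the copy of $\phi$ on subcube $j$.

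Let $\rho=c_0k^{-\beta/p}$ for a small constant $c_0$. Then the densities $1+\rho\sum_j\sigma_{ij}\phi_j$ are admissible, and $\rho^2\le Nk/(60T)$.

A record $x$ with such a density can be generated in two steps. First draw $(j,z)$ from (10) with $u=0$. Then draw $x$ in subcube $j$ with density $k(1+z\phi_j)$. The adversary knows $\sigma$, so it can draw $z$ from its conditional law given $x$. An operator who is shown $(j,z)$ can simulate $x$ without knowing $\sigma$.

The adversary of Theorem 2 can therefore be used, with (12) replaced by $\frac12+\frac14(\phi_j(x)q_{ij}-vb_i)$ on subcube $j$. The mean costs become $\frac12+v\rho G_i/4$, so the regret bound is multiplied by $v$. With $M=\lfloor T^{\omega/2}/2\rfloor$, it is of order $T^{1/2+\omega/4}$. The term $V$ follows as in Theorem 3. ∎

## 6 Concluding remarks

Combining a posterior with Hedge, as Xu et al. proposed, extends to general attack models when Hedge is applied to repairs of the posterior. The regret then grows as the fourth root of the model's complexity, and this order cannot be improved in general. The gain comes from using past costs as evidence about the attack distributions.

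Three points remain open. The bounds in (17) differ by logarithmic factors. The efficient algorithm attains the fourth root of $d$ but loses a factor $N^{1/4}$. We also do not know whether the law extends to Markov decision processes with large state spaces, where the operator cannot probe a state directly.

## Appendix A. Proof of Lemma 2

Identify distributions with their densities. The product of the predictive densities telescopes, so every probing rule satisfies
$$\mathbf EZ=\mathbf E\ln\frac{\prod_tP_{i_t}(X_t)}{\int\prod_tP'_{i_t}(X_t)\,\mathcal F(dP')}.$$

For (i), let $U$ be the set in the statement. Restrict the integral to $U$ and apply Jensen's inequality under $\mathcal F(\cdot\mid U)$. This bounds $\mathbf EZ$ by $-\ln\mathcal F(U)$ plus an average over $P'\in U$ of $\mathbf E\sum_t\mathrm{KL}(P_{i_t}\|P'_{i_t})$. Each such term is at most $T\delta$.

For (ii), the ratio factors over the nodes. Suppose a node has $n$ records, with counts $n_1,\dots,n_d$. Its numerator is at most $\binom n{n_1,\dots,n_d}^{-1}$. Its denominator equals $\binom{n+d-1}{d-1}^{-1}\binom n{n_1,\dots,n_d}^{-1}$. Its ratio is thus at most
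$$\binom{n+d-1}{d-1}\le\min\{(n+1)^d,\ d^n\}.$$
Take logarithms and sum over the nodes. ∎

## Appendix B. Proof of Lemma 4

Let $\mathbf E_t$ denote expectation given everything up to and including the announcement of $g_t$.

**Step 1. The Hedge inequality.** Put $W_t=\sum_e\nu(e)\exp\big(-\eta\sum_{s\le t}\hat\ell_s(\xi^e_s)\big)$. Since $\exp(-x)\le1-x+x^2/2$ for $x\ge0$,
$$\ln\frac{W_t}{W_{t-1}}\le-\eta\sum_ip_t(i)\hat\ell_t(i)+\frac{\eta^2}2\sum_ip_t(i)\hat\ell_t(i)^2 .$$
Sum over $t$ and keep only the term $e^*$ in $W_T$. On every path,
$$\sum_{t,i}p_t(i)\hat\ell_t(i)\le\sum_t\hat\ell_t(\xi_t^{e^*})+\frac1\eta\ln\frac1{\nu(e^*)}+\frac\eta2\sum_{t,i}p_t(i)\hat\ell_t(i)^2.\tag{B.1}$$

**Step 2. The algorithm's terms.** Direct computation gives
$$\mathbf E_t\sum_ip_t(i)\hat\ell_t(i)=\sum_i\frac{p_t(i)^2\ell_t(i)}{p_t(i)+\eta}\ge\mathbf E_t\ell_t(i_t)-\eta N$$
and
$$\mathbf E_t\sum_ip_t(i)\hat\ell_t(i)^2\le N.$$

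**Step 3. The random comparator.** Suppose $p_t(i)>0$, and put $x=\eta Y_t\mathbf 1\{i_t=i\}/p_t(i)$. Since $Y_t\le1$,
$$\eta\hat\ell_t(i)\le\frac x{1+x}\le\ln(1+x).$$
Therefore $\mathbf E_t\exp(\eta\hat\ell_t(i))\le1+\eta\ell_t(i)\le\exp(\eta\ell_t(i))$. This is also true when $p_t(i)=0$.

For fixed $e$, the node $\xi^e_t$ is determined before the probe. Hence
$$U=\sum_e\nu(e)\exp\Big(\eta\sum_t(\hat\ell_t-\ell_t)(\xi^e_t)\Big)$$
satisfies $\mathbf EU\le1$, and so $\mathbf E\ln U\le0$. Keeping only the term $e^*$ gives
$$\mathbf E\sum_t(\hat\ell_t-\ell_t)(\xi_t^{e^*})\le\frac1\eta\,\mathbf E\ln\frac1{\nu(e^*)}.$$
Take expectations in (B.1) and insert the bounds of Steps 2 and 3. ∎

## Appendix C. Proof of Proposition 1

**Step 1. Prediction error.** At a probe of node $i$ in stage $r$, write $y=g_{i,t}(X_t)$, $f=f_{i,t}$, $\mu=\mu_{i,t}$ and $\lambda_r=b2^{-r}$. By Lemma 3, the update lowers $\mathrm{KL}(P_i\|Q_i)$ by at least $\lambda_r(y-f)(\mu-f)-\lambda_r^2/8$. The stage has at most $2^r$ probes, and summing over them gives
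$$\sum(y-f)(\mu-f)\le\frac{2^r}b\,\mathrm{KL}(P_i\|A_{i,r})+\frac b8 .$$
The conditional mean of $y$ is $\mu$. There are at most $NK$ stages and at most $N$ first probes. By (2),
$$\mathbf E\sum_t(\mu_{i_t,t}-f_{i_t,t})^2\le N+\frac{2D}b+\frac{NKb}8=\mathcal E.$$

**Step 2. Regret.** Omit the time index. Let $p_i$ be the probing probabilities, let $*$ be a best node, and put $\delta_i=f_i-\mu_i$. The expected regret of the round is
$$\sum_ip_i(f_j-f_i)+\sum_ip_i\delta_i-\delta_*-(f_j-f_*).$$
The first sum is at most $N/\gamma$. The second is at most $\gamma\sum_ip_i\delta_i^2+1/(4\gamma)$. Also $-\delta_*\le\gamma p_*\delta_*^2+1/(4\gamma p_*)$, and $1/p_*\le N+\gamma(f_j-f_*)$. The total is at most
$$2N/\gamma+2\gamma\sum_ip_i\delta_i^2.$$
Summing over $t$ gives $2NT/\gamma+2\gamma\mathcal E=4\sqrt{NT\mathcal E}$.

With Dirichlet priors, a round needs $N$ inner products and a constant number of updates of vectors of length $d$. ∎

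## Appendix D. Proof of Lemma 5

Use Lemma 1, and probe the node that maximizes $\hat\mu_{i,t}+w_{i,t}$, for an estimate $\hat\mu_{i,t}$ and a width $w_{i,t}$ defined below. Suppose that, with probability at least $1-1/T$, we have $|\hat\mu_{i,t}-\mu_{i,t}|\le w_{i,t}$ for all $i,t$. Then the regret in the announced game is at most $1+2\mathbf E\sum_tw_{i_t,t}$. A node with no usable record gets $\hat\mu=0$ and $w=1$.

**Part (i).** For a node with $n$ records, use the empirical mean of $g_{i,t}$ and the width
$$w=\sqrt{(d+\ln(NT^2))/(2n)}.$$
Apply Hoeffding's inequality to each subset of $\mathcal X$, each node and each $n\le T$. With probability at least $1-1/T$, every empirical distribution is within total variation distance $w$ of the truth. The widths at the probes sum to at most $C\sqrt{NT(d+\ln T)}$.

**Part (ii).** The sequence $g_t$ has variation at most $V+1$. Start a new block whenever including the current round would make the variation within the block exceed 1. There are at most $V+2$ blocks. Only records from the current block are used.

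Suppose node $i$ was probed in this block at times $s_1<\dots<s_n<t$. Put $h_1=g_{i,s_1}$, and $h_l=g_{i,s_l}-g_{i,s_{l-1}}$ for $l\ge2$. Then $\sum_l\|h_l\|\le2$. Each increment is estimated from the records drawn after it was fixed. With $L=\ln(2T^3)$, set
$$\hat\mu_{i,t}=\sum_{l=1}^n\frac1{n-l+1}\sum_{a=l}^nh_l(X_{s_a}),$$
$$w_{i,t}=\|g_{i,t}-g_{i,s_n}\|+\sum_{l=1}^n\|h_l\|\sqrt{\frac{2L}{n-l+1}}.$$

At each time $s$, the probed node and its increment are determined before $X_s$ is drawn. Given this information, the successive records of that node from $X_s$ onward are independent and have its true law. Apply Hoeffding's inequality for each of the $T$ starting times and each of the $T$ sample sizes. All widths are then valid except with probability $2T^2\exp(-L)=1/T$.

If a node is probed $n\ge1$ times in a block, its widths at those probes sum to at most $2+4\sqrt{2Ln}\le8\sqrt{Ln}$. The Cauchy–Schwarz inequality over nodes and blocks gives
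$$\sum_tw_{i_t,t}\le8\sqrt{L(V+2)NT}.\qquad∎$$
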